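# Priority Transparency, Learning Traps, and the Uniqueness of Serial Dictatorship in School Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which admission systems remain strategically simple when students must pay to learn their own preferences. A system combines a possibly random assignment rule with a private disclosure policy. Students learn once, before reporting truthfully, and one school has room for everyone. Among all strategy-proof, non-wasteful systems, exactly one kind makes learning decisions dominance solvable in every generic market: a serial dictatorship run on scores that are disclosed to their holders. Every other system has a market with a *learning trap*, a strict equilibrium that is Pareto dominated by another. Under deferred acceptance, we construct traps that stop all learning downstream of any cycle of influence among students. With one contested seat, concealing only the order of the first two of $n$ students can reduce surplus by a factor of $n$. The divide is also computational. For serial dictatorship with a fixed number of students, a fixed disclosure policy, and a growing number of single-seat schools, an equilibrium can be found in polynomial time if such scores are disclosed. Under every other policy the problem is PPAD-hard.

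## 1 Introduction

Strategy-proof mechanisms are meant to spare families from guessing what other families will do. They succeed at the moment of submitting a ranking. Before that moment, however, a student must decide whether to investigate the schools. That decision depends on her admission chances, which depend in turn on what other students have found out. The guessing therefore returns one stage earlier.

Admission authorities shape this stage through what they disclose. Some release lottery numbers or exact ranks, some release broad bands, and some release nothing. Artemov and Pan (2026) compare these three policies in a two-school serial dictatorship. In their model, bands can outperform exact ranks when students coordinate on the best equilibrium. In their experiment, exact ranks perform best, because subjects understand the strategic environment better.

Their findings suggest that transparency has a strategic advantage which the comparison of best equilibria misses. It is unclear from two schools and three policies how special that advantage is. Could a better-designed signal provide it too? Could deferred acceptance or top trading cycles provide it, if priorities were published? We answer these questions for any number of schools, any strategy-proof and non-wasteful rule, and any finite disclosure policy. We retain two features of their setting: students learn once, before the assignment is run, and one school can accommodate everybody.

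Call a system a *transparent serial dictatorship* if students choose in the order of scores and each student is told her own score. Theorem 1 shows that these are the only systems whose learning game is dominance solvable in every generic market. They are also the only systems that never have a learning trap, in which students stay uninformed because others do, although another equilibrium would leave all of them at least as well off. The result assumes neither efficiency, stability, nonbossiness, nor symmetry. If we further ask for the fewest possible rounds of reasoning, scores must reveal exact ranks, except among the students who are guaranteed a seat everywhere (Corollary 1).

Theorem 2 shows that traps can be severe. Under deferred acceptance, with any priorities and any disclosure, there is a market with a common learning cost in which a trap stops all learning downstream of every cycle of influence. Pooling two adjacent ranks can create such a cycle. So can using a separate lottery at each school, even when every lottery number is public.

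Theorem 3 shows that opacity also changes how hard the game is to solve. Fix the number of students and a disclosure policy for serial dictatorship, and let the number of single-seat schools grow. Either the system is transparent and an equilibrium can be computed in polynomial time, or the problem is PPAD-hard. Two students and one hidden coin flip are enough for hardness.

These results support disclosing a single priority score when the authority does not know students' priors and costs. They concern guarantees across markets. In a particular market, the best equilibrium of an opaque policy may still yield higher welfare.

### 1.1 Related Literature

The closest paper is Artemov and Pan (2026). We take from it the learning technology and the notion of one student being *relevant* to another. It also contains the "domino" argument that solves the game when ranks are known, and it observes multiple equilibria under its two other policies. The easy direction of Theorem 1 is that argument. Our contribution is the converse, across all rules and disclosure policies, together with the welfare and complexity results.

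A second strand characterizes dictatorships. Bade (2015) shows that, with endogenous information, serial dictatorship is the only ex-ante Pareto-optimal, strategy-proof, and nonbossy house allocation mechanism. Her criterion is efficiency. Ours is the absence of coordination problems, and we let the designer choose both randomization and disclosure. Gleyze and Pernoud (2023) obtain a dictatorship result from the requirement that agents not wish to learn about others' preferences. Our students can learn only about themselves. Secure implementation, which rules out bad equilibria in reporting, also leads to dictatorships (Saijo, Sjöström, and Yamato, 2007; Fujinaka and Wakayama, 2011). The simplicity notions of Li (2017) and Pycia and Troyan (2023) likewise concern play with known preferences. We hold reports truthful, so all multiplicity comes from learning. Our acyclicity condition for deferred acceptance is related to Kojima's (2013) essential homogeneity of priorities.

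A third strand studies the welfare effects of disclosure in matching, with costly learning (Artemov, 2021; Noda, 2022; Hakimov, Kübler, and Pan, 2023) or with short preference lists (Naghizadeh and Wang, 2026). Immorlica, Leshno, Lo, and Lucier (2020) identify information deadlocks, in which each student would like to wait for others to search first. Cyclic dependence drives both their deadlocks and our traps. Unlike these papers, we characterize all systems that are immune to the problem.

Finally, ordering players through private signals is a known route to unique implementation (Halac, Lipnowski, and Rappoport, 2021; Morris, Oyama, and Takahashi, 2024). That work fixes a supermodular game. Our game need not be supermodular, and the rule itself is to be determined. Our hardness proof reduces from the Pure-Circuit problem of Deligkas, Fearnley, Hollender, and Melissourgos (2022), and its gadgets resemble the threshold games of Papadimitriou and Peng (2021).

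## 2 Setup

### 2.1 Admission Systems

There are $n\ge2$ students and schools $0,1,\dots,m$, with $m\ge1$. School $0$ is *safe*: it has $n$ seats. Each *scarce* school $j\ge1$ has $q_j$ seats, where $1\le q_j<n$. A *ranking* is a strict order of the schools. A school is *acceptable* if it is ranked above school $0$.

A *system* has two parts. The first is a distribution over finitely many signal profiles $s=(s_1,\dots,s_n)$, each of positive probability. Student $i$ observes only $s_i$. The second is a rule that maps each signal profile $s$ and each profile $r$ of reported rankings to a lottery over feasible assignments. Any undisclosed priorities or lottery draws are part of this lottery.

We call a pair $v=(i,s_i)$ that can occur a *role*, and let $V$ be the set of roles. Exactly $n$ roles are *present* at each $s$. All systems in this paper satisfy two conditions at every $s$.

- **Strategy-proofness.** No student can raise her expected utility by misreporting, whatever the others report.
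- **Non-wastefulness.** In no assignment that can occur does a student rank a school with a vacant seat above her own school.

Non-wastefulness implies that nobody is assigned an unacceptable scarce school. Serial dictatorship, deferred acceptance, and top trading cycles satisfy both conditions, with any tie-breaking and any disclosure policy.

A system is a **transparent serial dictatorship** if roles can be given distinct scores such that, at every $s$ and $r$, the assignment is surely the one obtained when the present roles choose schools in increasing order of score. Thus each student can read her score from her signal, and nothing hidden affects the order. Examples include announcing ranks and privately telling each student the number she drew in a single lottery.

### 2.2 Markets and Learning

Normalize the utility of school $0$ to zero. A *type* consists of a learning cost $c>0$ and a finitely supported prior over utility vectors $u\in\mathbb R^m$. Every vector in the support, and the prior mean, induces a strict ranking of schools $0,\dots,m$. A *market* is a distribution over finitely many types. Types and utility vectors are drawn independently across students and independently of the system's signals and lotteries.

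A student observes her type and her signal, and decides whether to pay $c$ and observe $u$. She then reports truthfully, ranking schools by $u$ if she has learned and by the prior mean otherwise. Her payoff is the utility of her school, less any cost paid. *Surplus* is the sum of students' expected payoffs.

This defines a *learning game* whose players are the role–type pairs, each with two actions. An equilibrium is *strict* if every player strictly prefers her action. A **learning trap** is a strict equilibrium such that some other strict equilibrium gives every player a weakly higher payoff and some player a strictly higher one.

A market is *generic* if no player is indifferent at any pure action profile. Given the rest of the market, this excludes finitely many values of each type's cost. A *round* of reasoning deletes every action that is strictly dominated given the surviving actions. The game is *dominance solvable* if repeated rounds leave one action for each player.

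### 2.3 An Illustration

Consider the three-student market of Artemov and Pan (2026), in their units, with a learning cost of $2.7$. Their payoff formulas give the following strict equilibria.

| Disclosure policy | Who learns | Total payoff |
|---|---|---|
| Exact ranks | The first student | 84.8 |
| Top two pooled | The top two, or nobody | 85.85 or 80 |
| None | Everybody, or nobody | 84.4 or 80 |

Pooling produces the best outcome, but it also produces a trap. Each pooled student may be behind the other, so each finds learning worthwhile only if the other learns. We show next that no system other than a transparent serial dictatorship avoids this problem in all markets.

## 3 Theoretical Analysis

### 3.1 Preliminaries

A general rule need not have priorities, so we first extract from it as much of a serial dictatorship as possible. Call a list of distinct roles *dictatorial* if, at every $s$ and $r$, the present roles on the list surely receive what they would get by choosing in list order ahead of everyone else. The empty list is dictatorial. Fix a longest dictatorial list, let $P$ be its set of roles, and let $R=V\setminus P$. If $R$ is empty, the system is a transparent serial dictatorship.

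Call a ranking *passive* if it puts school $0$ first, and *active* otherwise. For $x\in(0,1)$, let $\nu_x$ draw a uniformly random active ranking with probability $x$, and a uniformly random passive ranking otherwise. For each ranking $\sigma$, define
$$u^\sigma_j=(\text{position of }0\text{ in }\sigma)-(\text{position of }j\text{ in }\sigma).$$
The vector $u^\sigma$ induces $\sigma$. Pairing each ranking with its reverse shows that $\sum_\sigma u^\sigma=0$.

For $x\in(0,1)^V$, let $U_v^\sigma(x)$ be the expected utility of role $v$ when she has utility $u^\sigma$ and reports $\sigma$, while each other present role $w$ reports independently from $\nu_{x_w}$. Write $\mathbf 1_R$ for the indicator vector of $R$.

**Lemma 1.** *Suppose that $x$ and $x'=x-\delta\mathbf 1_R$ lie in $(0,1/n]^V$, where $\delta>0$. If $v\in P$, then $U_v^\sigma(x')=U_v^\sigma(x)$ for all $\sigma$. If $v\in R$, then $U_v^\sigma(x')\ge U_v^\sigma(x)$ for all $\sigma$, with strict inequality for some $\sigma$.*

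*Proof.* The school of a role in $P$ depends only on $s$ and the reports of roles in $P$. This gives the first claim.

Fix $v\in R$. Let $b(s,r)$ be her highest-ranked school among those with a seat left after the present roles in $P$ have chosen. Three facts hold.

1. She never receives a school ranked above $b(s,r)$, because the roles in $P$ surely take their seats.
2. If all other present roles in $R$ are passive, she surely receives $b(s,r)$. Those roles are assigned school $0$, so $b(s,r)$ has a vacant seat unless she takes it. Non-wastefulness and the first fact then apply.
3. At some $(s,r)$ she receives a school ranked below $b(s,r)$ with positive probability. Otherwise she could be appended to the list.

Write $U_v^\sigma=B^\sigma-D^\sigma$, where $B^\sigma$ is her expected utility from $b(s,r)$ and $D^\sigma$ is the expected shortfall. The term $B^\sigma$ depends only on the coordinates of $x$ in $P$. Let $O(s)$ be the set of other roles present at $s$. Conditioning on the set $T$ of those that are active gives
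$$D^\sigma(x)=\sum_{s\ni v}\ \sum_{T\subseteq O(s)}d^\sigma(s,T)\prod_{w\in T}x_w\prod_{w\in O(s)\setminus T}(1-x_w),$$
where the coefficients do not depend on $x$. By the three facts, the coefficients are nonnegative, they vanish unless $T$ meets $R$, and at least one is positive for some $\sigma$.

Suppose $T$ meets $R$. On $(0,1/n]^V$, the derivative in direction $\mathbf 1_R$ of the logarithm of the corresponding product is
$$\sum_{w\in T\cap R}\frac1{x_w}-\sum_{w\in (O(s)\setminus T)\cap R}\frac1{1-x_w}\ \ge\ n-(n-2)\frac n{n-1}\ >\ 0 .$$
Every positive term of $D^\sigma$ therefore falls strictly between $x$ and $x'$. ∎

The next lemma supplies the types used in Theorems 2 and 3. A student *lists* $j$ if $j$ is her only acceptable school.

**Lemma 2.** *Let $J$ be a set of scarce schools. For $j\in J$, let $H_j>0$ and $p_j>0$, with $\sum_{j\in J}p_j<1$. There is a prior under which an informed student lists $j\in J$ with probability $p_j$, valuing it at $H_j/p_j$, and otherwise finds no school acceptable. The prior can be chosen so that an uninformed student finds no school acceptable. Alternatively, for any $d\in J$ and $b\in(0,H_d)$, it can be chosen so that she lists $d$ and values it at $b$.*

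*Proof.* Give school $j$ utility $-L_j$ in every state in which it is not listed. Its mean is $H_j-(1-p_j)L_j$ if $j\in J$, and $-L_j$ otherwise. In the second case of the lemma, set $L_d=(H_d-b)/(1-p_d)$. Choose the remaining $L_j$ one at a time, large enough to make their means negative and avoiding the at most $2m$ values that would create a tie. ∎

We call $d$ the type's *default*. If listing $j$ leads to admission with probability $a_j$, this type earns $\sum_{j\in J}H_ja_j-c$ by learning. Without learning she earns $ba_d$, or zero if she has no default.

### 3.2 Systems without Traps

**Theorem 1.** *For a strategy-proof, non-wasteful system, the following are equivalent.*

*(a) The system is a transparent serial dictatorship.*

*(b) The learning game is dominance solvable in every generic market.*

*(c) No market has two strict equilibria.*

*(d) No market has a learning trap.*

*Proof.* Under (a), a player's gain from learning depends only on the actions of roles with lower scores. Once those are determined, genericity makes one of her actions strictly dominated. Induction on scores gives (b).

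If a market has two strict equilibria, both remain strict after a small change of costs that makes the market generic, and both survive deletion. Hence (b) implies (c). Clearly (c) implies (d).

Now suppose that (a) fails, so that $R\neq\emptyset$. We construct a market with a trap.

*Step 1: Priors.* A type is a pair $(\sigma,c)$. The ranking $\sigma$ is drawn from $\nu_{1/n}$. The cost $c$ is drawn independently, from a distribution chosen in Step 3. The prior of type $(\sigma,c)$ draws a ranking $\sigma'$ from $\nu_{1/(2n)}$ and sets
$$u=\frac{1+\mathbf 1\{\sigma'=\sigma\}}{\nu_{1/(2n)}(\sigma')}\,u^{\sigma'} .$$
The prior mean is $\sum_{\sigma'}u^{\sigma'}+u^\sigma=u^\sigma$. The student thus reports $\sigma$ if uninformed and $\sigma'$ if informed.

Suppose that decisions depend only on roles and costs, and that role $w$ learns with probability $e_w$. Her report then has distribution $\nu_{x_w}$, where $x_w=(2-e_w)/(2n)$. Type $(\sigma,c)$ in role $v$ earns $U_v^\sigma(x)$ without learning and $U_v^\sigma(x)+Y_v(e)-c$ with learning, where
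$$Y_v(e)=\sum_{\sigma'}U_v^{\sigma'}(x).$$
The benefit $Y_v(e)$ does not depend on $\sigma$.

Each $Y_v$ is continuous on $[0,1]^V$. It is also positive. No student receives an unacceptable scarce school, and with positive probability all other students are passive, in which case an active student receives her first choice.

*Step 2: Two candidate profiles.* Choose $M$ above every value of every $Y_v$. By Brouwer's theorem, there is $e^*$ with $e_v^*=Y_v(e^*)/M$ for all $v$. Necessarily $e^*\in(0,1)^V$. Let $y_1<\dots<y_K$ be the distinct values of $Y_v(e^*)$, and put $y_{K+1}=M$.

Let $e'=e^*+\delta\mathbf 1_R$, where $0<\delta<\min_k(y_{k+1}-y_k)/M$. By Lemma 1, $Y_v(e')=Y_v(e^*)$ for $v\in P$ and $Y_v(e')>Y_v(e^*)$ for $v\in R$. By continuity, we can take $\delta$, and then $\alpha>0$, so small that
$$y_k+\alpha<Y_v(e')<y_{k+1}-\alpha\qquad\text{whenever }v\in R\text{ and }Y_v(e^*)=y_k .$$
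We also require $\alpha<y_1$ and $2\alpha<y_{k+1}-y_k$ for all $k$.

*Step 3: Costs.* Put probability $y_1/M$ on the cost $y_1-\alpha$. For each $k=1,\dots,K$, put probability $\delta$ on $y_k+\alpha$ and probability $(y_{k+1}-y_k)/M-\delta$ on $y_{k+1}-\alpha$. These probabilities sum to one.

The cost distribution function equals $y_k/M$ at $y_k$, and equals $y_k/M+\delta$ on $(y_k+\alpha,\,y_{k+1}-\alpha)$. It has no atom at any of these points. Therefore the strategy "learn if and only if $c<Y_v(e^*)$" generates the learning probabilities $e^*$. Likewise, "learn if and only if $c<Y_v(e')$" generates $e'$. Both are strict equilibria.

*Step 4: Welfare.* By Lemma 1, each action gives each player a weakly higher payoff under $e'$ than under $e^*$. The lowest-cost types learn in both equilibria, and they are strictly better off under $e'$ in every role in $R$. The first equilibrium is a trap. ∎

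The intuition is as follows. Once we remove the students who act as dictators in a known order, every remaining student can lose a seat to some other remaining student. When demand for scarce schools is light, that effect outweighs every indirect effect the rule may create. If learning reduces demand, the remaining students' learning decisions reinforce one another, and a suitable cost distribution supports both a low and a high level of learning.

The proof uses strategy-proofness only to justify truthful reports, so it applies to any non-wasteful rule when students report sincerely. The safe school cannot simply be dropped. With two students and two single-seat schools only, the second mover has no choice to make, and hiding the order creates no interaction in learning.

### 3.3 Welfare under Deferred Acceptance

The traps in Theorem 1 may involve few students. For deferred acceptance we can say more. A *deferred acceptance system* draws strict priorities at each school, jointly with a signal profile, from a finite distribution. It then runs student-proposing deferred acceptance. Serial dictatorship is the case in which all schools share one order.

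Say that role $w$ is *relevant* to role $v$, written $w\to v$, if in some realization both are present and, at some scarce school $j$,

- $w$ has higher priority than $v$, and
- $v$ is not among the $q_j$ students with highest priority.

A role is *exposed* if it lies on a directed cycle or can be reached from one. Let $n_0$ be the expected number of students in unexposed roles, and let $Q=\sum_{j\ge1}q_j$.

**Theorem 2.** *A deferred acceptance system is a transparent serial dictatorship if and only if no role is exposed. If some role is exposed, then for every $\varepsilon>0$ there is a market with a common learning cost, and with a single type if $m=1$, in which the following hold.*

*(i) It is a strict equilibrium for everyone to learn, and surplus then exceeds $n$.*

*(ii) There is a learning trap in which exactly the unexposed roles learn, and surplus is at most $Q+(1+\varepsilon)n_0$.*

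*(iii) Under every transparent serial dictatorship, the game is dominance solvable, everyone learns, and surplus exceeds $n$.*

*Proof.* Suppose first that no role is exposed. Choose distinct scores that increase along arrows. Fix a realization and reports, and let $\mu$ be the serial dictatorship assignment in score order.

We claim that $\mu$ is stable. Suppose student $i$ prefers $j$ to her school. Then $j$ was filled by $q_j$ students with lower scores. Let $k$ have the lowest priority at $j$ among them. If $i$ had higher priority than $k$, at least $q_j$ students would be above $k$. Then $i$'s role would be relevant to $k$'s, contradicting the order of scores. This proves the claim.

Every student weakly prefers the deferred acceptance assignment to any stable assignment (Gale and Shapley, 1962). Since $\mu$ is Pareto efficient, the two assignments coincide. The converse will follow from (ii) and Theorem 1.

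We now construct a market, for any deferred acceptance system. Take $\delta>0$ small and put $\tau=\delta^{1-1/(2n)}$. There are $m$ equally likely types from Lemma 2, one for each default $d$. For all of them, $J=\{1,\dots,m\}$ and
$$p_j=\delta^{1/q_j}<\frac1m,\qquad H_j=2,\qquad b=1,\qquad c=2m-1-\tau .$$
Every student lists at most one school. A student who lists $j$ is therefore rejected exactly when at least $q_j$ students with higher priority at $j$ also list it. Let $\rho_j$ be the probability of this event, conditional on her role. Her net gain from learning is $\tau-2\sum_j\rho_j+\rho_d$, which lies between $\tau-2\sum_j\rho_j$ and $\tau-\sum_j\rho_j$. For small $\delta$, two statements hold.

**(A)** *If all roles relevant to $v$ learn, then $v$ strictly prefers to learn and earns more than $1$.* In any realization, either $v$ is among the top $q_j$ at $j$, or everyone above her at $j$ is relevant to her. Hence $\rho_j\le2^np_j^{q_j}=2^n\delta$. For small $\delta$, we have $\tau>m2^{n+1}\delta\ge 2\sum_j\rho_j$. The net gain is then positive, and so her payoff $1+\tau-2\sum_j\rho_j$ from learning exceeds $1$.

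**(B)** *If all types in each role act alike and some $w\to v$ does not learn, then $v$ strictly prefers not to learn.* Let $\pi_0$ be the smallest probability of a realization. In some realization and at some school $j$, there are $q_j$ students above $v$, one of whom is $w$. Role $w$ lists $j$ with probability $1/m$, and each of the others does so with probability at least $p_j$. Hence
$$\rho_j\ge\frac{\pi_0}{m}\,\delta^{1-1/q_j}\ge\frac{\pi_0}{m}\,\delta^{1-1/n}>\tau .$$

Statement (A) gives (i).

For (ii), note that only unexposed roles are relevant to an unexposed role, while some exposed role is relevant to each exposed role. By (A) and (B), it is a strict equilibrium for exactly the unexposed roles to learn. Their payoffs are the same as in (i) and are at most $1+\tau$. An exposed student earns her probability of admission to her default. This is at most $1$, so the equilibrium is a trap. Together, exposed students earn at most $Q$. Taking $\tau<\varepsilon$ gives the bound.

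For (iii), a transparent serial dictatorship is a deferred acceptance system with no cycle. Statement (A) does not involve $\pi_0$, so it applies to that system in the same market. Induction on scores completes the proof. ∎

**Pooled ranks.** Take random serial dictatorship with one scarce seat, and disclose every rank except the order of the first two students. The pooled roles form cycles, so every role is exposed. Surplus is at most $1$ in the trap and exceeds $n$ under full disclosure. The loss is large because the trap also stops the learning of the $n-2$ students who know their exact ranks.

**Separate lotteries.** Take two scarce schools with $q$ seats each and publicly known priorities. Let $T_1$ and $T_2$ be the sets of their $q$ highest-priority students. If $T_1\ne T_2$, a student in $T_1\setminus T_2$ and a student in $T_2\setminus T_1$ are relevant to each other. Everyone outside $T_1\cap T_2$ is then exposed. Publishing lottery numbers therefore does not prevent traps when schools draw them separately.

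The cost in Theorem 2 is finely tuned so as to detect every cycle. The following continuum example shows that a large trap can also exist over a wide range of costs.

**Example.** A unit mass of students faces two scarce schools, each of capacity $0.0804$. Use the two types from the proof, with $p_1=p_2=0.01$ and any cost $c\in(2,3)$. Each school draws and discloses independent uniform lottery numbers, and admits applicants below a cutoff.

A student gains $3$ from learning if she is eligible at both schools, and at most $2$ otherwise. Cutoffs of $1$ form an equilibrium in which everyone learns, with surplus $4-c$. Cutoffs of $0.2$ also form an equilibrium. Only $4\%$ of students learn, and demand at each school is $0.04\times0.01+0.16\times\frac12=0.0804$. Surplus is $0.04(4-c)+0.16$, less than a fifth of $4-c$. With a single disclosed lottery, all students below the lower cutoff learn and cannot fill either school, so only the first outcome remains.

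### 3.4 Rounds of Reasoning

A score need not reveal a rank. For example, the authority may add a hidden common number to all ranks before reporting them, a device akin to the timings of Jakobsen, Sørensen, and Conitzer (2016). Such policies avoid traps but require longer chains of reasoning. Let $q=\min_{j\ge1}q_j$, and let a student's *rank* be her position in the score order.

**Corollary 1.** *No strategy-proof, non-wasteful system solves every generic market in fewer than $n-q+1$ rounds. A system attains this bound if and only if it is a transparent serial dictatorship in which every student's signal reveals $\max\{\text{her rank},q\}$.*

*Proof.* By Theorem 1, we need only consider transparent serial dictatorships. Let the *depth* of a role be the largest number of roles on a directed path ending at it.

A role's payoffs depend only on the roles relevant to it, so in a generic market its action is determined within as many rounds as its depth. In the market constructed for Theorem 2, (A) and (B) imply by induction that after $t$ rounds exactly the roles of depth at most $t$ have lost an action. The inequalities involved are strict, so this remains true at a nearby generic cost. The worst-case number of rounds is therefore the largest depth.

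At each signal profile, the role with rank $k>q$ receives an arrow from every earlier role. The largest depth is thus at least $n-q+1$. If equality holds, the role with rank $k$ must have depth exactly $\max\{k,q\}-q+1$, so the role determines $\max\{k,q\}$. Conversely, if roles determine this number, it increases along every arrow and takes only $n-q+1$ values. ∎

When some school has a single seat, the simplest systems are thus precisely the serial dictatorships with exact ranks disclosed. This is the policy that performs best in the experiment of Artemov and Pan (2026).

### 3.5 Computing Equilibria

An authority that wants to publish admission chances must anticipate how students will learn. We now ask how hard that is.

Fix $n$ and a *disclosure policy* for serial dictatorship, that is, a finite rational distribution over pairs consisting of an order and a signal profile. The input is a number $m$ of single-seat scarce schools and a market with rational data. With single seats, $w\to v$ means that $w$ precedes $v$ with positive probability. By Theorem 2, the system is a transparent serial dictatorship exactly when this relation has no cycle.

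Fixing $n$ removes the counting difficulty studied by Aziz, Brandt, and Brill (2013) and leaves only the strategic one. An *$\varepsilon$-equilibrium* is a mixed profile in which every action used is within $\varepsilon$ of optimal.

**Theorem 3.** *Fix $n$ and a disclosure policy for serial dictatorship with single-seat scarce schools.*

*(i) If the relevance relation has no cycle, a pure equilibrium can be computed in polynomial time.*

*(ii) Otherwise, computing an $\varepsilon$-equilibrium is PPAD-hard, even when utilities and costs lie in $[-1,1]$ and $1/\varepsilon$ is polynomial in the size of the market.*

The proof is in Appendix A. Its idea is that demand for one school can act as a wire. Congestion at that school determines whether some types learn, and their decision determines demand for the next school. A cycle among roles allows these wires to feed back into one another indefinitely. The main difficulty is that different roles see different congestion, so the construction must first bring them into agreement.

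## 4 Conclusion

When students must learn their preferences, strategy-proofness does not by itself remove the need to anticipate others. Among strategy-proof, non-wasteful systems with a safe school, transparent serial dictatorships are the only ones that never require students to coordinate their learning. Both parts of the design matter. A single lottery is vulnerable if it is hidden, and disclosed lotteries are vulnerable if they differ across schools.

The results give a precise sense in which full disclosure is simpler than its alternatives. They do not attribute the laboratory findings of Artemov and Pan (2026) to traps, since those authors control for equilibrium selection. They show that a structural difference between their three treatments extends to all strategy-proof, non-wasteful systems.

Our characterization is exact and worst-case, and it assumes a single learning stage. It leaves open which systems have only small traps in large markets, and what can be achieved when students may learn after observing earlier choices.

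## Appendix A: Proof of Theorem 3

For part (i), process the roles in an order consistent with the arrows. Give each type a best response to the pure actions already chosen. Each role uses polynomially many rankings and $n$ is fixed, so expected payoffs can be computed by enumerating report profiles. The rest of this appendix proves part (ii).

### A.1 Preliminaries

An instance of Pure-Circuit consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. A solution gives every node a value in $\{0,1,\bot\}$ subject to the following constraints.

- A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete (Deligkas et al., 2022, Theorem 2.1).

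Let $W_{vw}$ be the probability, conditional on role $v$, that role $w$ is present and precedes her. Thus $W_{vw}>0$ exactly when $w\to v$. Call a function on $[0,\infty)$ *admissible* if it is the sum of a nondecreasing and a nonincreasing function, both continuous, nonnegative, and eventually constant.

**Lemma 3.** *Fix a finite family of admissible functions and $\xi>0$. Suppose each scarce school $k$ is given a function $f_k$ from the family and a set $J_k$ of one or two other scarce schools. One can construct in polynomial time a market, and numbers $\eta,\varepsilon>0$ with polynomially bounded reciprocals, with the following property. In every $\varepsilon$-equilibrium, the numbers $z_k(v)=\Pr(v\text{ lists }k)/\eta$ satisfy*
$$\Big|z_k(v)-f_k\Big(\sum_{j\in J_k}(Wz_j)_v\Big)\Big|\le\xi\qquad\text{for all }k\text{ and }v .$$
*Utilities and costs are polynomially bounded.*

*Proof.* Approximate each function in the family within $\xi/4$ by a finite sum $\sum_a\mu_a\chi_a(t)$. Each $\chi_a$ is an up-step $\mathbf 1\{t>t_a\}$ or a down-step $\mathbf 1\{t<t_a\}$. The thresholds are distinct rationals, and the weights are positive rationals. The constant part is an up-step at $-1$. All other steps have $t_a\ge0$ and $\mu_a\le\xi/4$.

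Choose $\beta\in(0,1)$ smaller than half the gap between any two thresholds of the same function. For $t\ge0$, the sum remains within $\xi/2$ of the function even if each step with $|t-t_a|\le\beta$ is replaced by an arbitrary number in $[0,1]$. Let $B$ bound $\sum_a\mu_a$ over the family.

Put $\eta=1/(Km)$ for a large constant integer $K\ge B$, and put $\gamma=\varepsilon=\eta^2$. For each school $k$ and each step $a$ of $f_k$, create a type of probability $\eta\mu_a$ using Lemma 2. It has $J=J_k\cup\{k\}$, cost $|J_k|-\eta t_a>0$, and the following parameters.

- For $j\in J_k$, set $p_j=\gamma$ and $H_j=1$. Set $H_k=\gamma$.
- For an up-step, set $p_k=\gamma$, and let $k$ be the default with $b=\gamma/2$.
- For a down-step, set $p_k=1-3\gamma$, with no default.

The remaining probability goes to a type that never finds a school acceptable. All utilities can be taken to be polynomially bounded.

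A type created for school $k$ lists any given other school with probability at most $\gamma$. Hence $z_j(v)\le B+\eta$ for all $j$ and $v$. Let $\rho_j(v)$ be the probability that a predecessor of $v$ lists $j$. Reports are independent given the order and signals, so inclusion–exclusion gives
$$\rho_j(v)=\eta(Wz_j)_v+O(\eta^2).$$
Here and below, implicit constants do not depend on $m$ or $K$.

Write $t=\sum_{j\in J_k}(Wz_j)_v$. In role $v$, the net gain from learning of the type created for $(k,a)$ is
$$\eta t_a-\sum_{j\in J_k}\rho_j(v)+O(\gamma)=\eta(t_a-t)+O(\eta^2).$$
For large $K$, in any $\varepsilon$-equilibrium this type surely learns if $t<t_a-\beta$, and surely does not learn if $t>t_a+\beta$. In both cases she lists $k$ with probability within $3\gamma$ of $\chi_a(t)$. Types created for other schools contribute at most $\gamma/\eta=\eta$ to $z_k(v)$. The total error is at most $\xi/2+3B\gamma+\eta$, which is at most $\xi$ for large $K$. ∎

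### A.2 Bringing Roles into Agreement

Choose a strongly connected component $C$ of the relevance relation that contains a cycle and cannot be reached from any other such component. Let $A$ be the set of roles outside $C$ from which $C$ can be reached. Then $A$ contains no cycle. All arrows into $A$ come from $A$, and all arrows into $C$ come from $A\cup C$.

The restriction of $W$ to $C$ is irreducible. Let $\lambda>0$ be its Perron root, $\kappa$ its period, and $C_0$ one of its cyclic classes. Put $I=A\cup C_0$. The rows of $(W/\lambda)^\kappa$ indexed by $I$ vanish outside the columns in $I$. Let $T$ be the resulting $I\times I$ matrix.

The matrix $T$ is block triangular. Its block on $A$ is nilpotent, and its block on $C_0$ is primitive with Perron root $1$. By the Perron–Frobenius theorem,
$$T^N\longrightarrow g\,\ell^{\top}\qquad\text{as }N\to\infty .$$
Here $g$ is zero on $A$ and positive on $C_0$, and $\ell$ is nonnegative and positive on $C_0$. Normalize $\ell$ to sum to one, and let $\theta=\sum_{v\in C_0}\ell_v>0$. All of these objects depend only on the fixed policy.

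### A.3 The Reduction

Take an instance of Pure-Circuit. For each node $k$, let $\mathrm{In}(k)$ be the set of inputs of the gate that outputs $k$. Define $h_k:[0,2]\to[0,1]$ as follows, interpolating linearly elsewhere.

- For the output of a NOR gate, $h_k=1$ on $[0,0.2]$ and $h_k=0$ on $[0.9,2]$.
- For the first output of a PURIFY gate, $h_k=0$ on $[0,0.1]$ and $h_k=1$ on $[0.5,2]$.
- For the second output, $h_k=0$ on $[0,0.5]$ and $h_k=1$ on $[0.9,2]$.

Fix $\zeta\in(0,1/(2|V|))$ so small that the intervals $[g_v,\,g_v(1+\theta\zeta)]$ are disjoint for distinct values of $g_v$ with $v\in C_0$. With $\iota=|\mathrm{In}(k)|$, define $F_k(0)=1$ and
$$F_k\big(g_v(\iota+\theta\zeta y)\big)=1+\zeta h_k(y)\qquad\text{for }v\in C_0\text{ and }y\in[0,\iota].$$
Extend $F_k$ linearly across the gaps, and as a constant after the last interval. It is Lipschitz and takes values in $[1,1+\zeta]$. Its total variation is at most $2|V|\zeta<1$, so it is admissible. Only three different functions $F_k$ occur.

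Fix a large integer $N\ge2$. For each node $k$, create a school $k$ and a chain of $\kappa N-1$ relay schools. We apply Lemma 3 with the following sets and functions.

- The first relay's set consists of the schools in $\mathrm{In}(k)$. Each later relay's set consists of the preceding relay.
- Every relay has the function $t\mapsto\min\{t/\lambda,\Lambda\}$.
- School $k$'s set consists of the last relay, and its function is $t\mapsto F_k(t/\lambda)$.

Take $\xi\le1$, so that $z_k\le3$ for every node $k$. The constant $\Lambda$ can then be chosen, depending only on $N$ and the policy, so that the cap never binds.

Consider any $\varepsilon$-equilibrium. Composing the relations of Lemma 3 along a chain gives, for $v\in I$,
$$z_k(v)=F_k\Big(\sum_{j\in\mathrm{In}(k)}(T^Nz_j)_v\Big)+O_N(\xi).$$
Given $\omega>0$, choose $N$ large and then $\xi$ small, both independently of the circuit, so that
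$$\Big|z_k(v)-F_k\Big(g_v\sum_{j\in\mathrm{In}(k)}\ell\cdot z_j\Big)\Big|\le\omega\qquad\text{for all nodes }k\text{ and all }v\in I. \tag{1}$$
In particular, $z_k$ is within $\omega$ of $1$ on $A$, and within $\omega$ of $[1,1+\zeta]$ on $C_0$. Using fixed rational approximations of $\ell$, $\theta$, and $\zeta$, we can therefore compute numbers $y_k\in[0,1]$ with
$$|\ell\cdot z_k-1-\theta\zeta y_k|\le2\omega. \tag{2}$$
Substitute (2) into (1). The definition of $F_k$ gives
$$z_k(v)=1+\zeta\,h_k\Big(\sum_{j\in\mathrm{In}(k)}y_j\Big)+O(\omega)\qquad\text{for }v\in C_0 .$$
Averaging over $I$ with weights $\ell$, and using (2) again, yields
$$y_k=h_k\Big(\sum_{j\in\mathrm{In}(k)}y_j\Big)+O(\omega).$$
The implicit constant depends only on the policy, so we may fix $\omega$ to make this error at most $0.1$.

Give node $k$ the value $0$ if $y_k\le0.1$, the value $1$ if $y_k\ge0.9$, and $\bot$ otherwise. We check the gates.

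At a NOR gate, two inputs of value $0$ have a sum of at most $0.2$, so the output is $1$. An input of value $1$ makes the sum at least $0.9$, so the output is $0$.

At a PURIFY gate, an input of value $0$ or $1$ is copied to both outputs. In every case, the input $j$ has either $y_j\ge0.5$, making the first output $1$, or $y_j\le0.5$, making the second output $0$.

Thus every $\varepsilon$-equilibrium yields a solution of the circuit. The number of schools is linear in the number of nodes. Dividing utilities, costs, and $\varepsilon$ by a common polynomial bound completes the proof. ∎
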